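\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof that the Posterior Probability of Convexity\\ Is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a simulation returns noisy values of a function at finitely many design points. Jian and Henderson showed that the posterior probability that the true values admit a convex interpolant converges almost surely to the indicator of that event. We give a short, self-contained proof that treats known and unknown sampling variance together. It uses no martingale convergence theorem, no law of large numbers and no formula for the posterior. The only geometry it needs is that a line meets a convex set in an interval. The proof also gives an explicit error bound, of the best possible order in $k$, that holds simultaneously for all iterations from the $k$th onward.
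\end{abstract}

\section{Introduction}

The aim of this paper is to give an elementary proof of the main result of \citet{JH17}, their Theorem~1. A vector $\bm f\in\R^r$ holds the unknown values of a function at $r$ design points, such as the expected costs of $r$ inventory policies. It is drawn from a conjugate prior and then observed repeatedly with Gaussian noise. Let $\CC$ be the set of vectors that some convex function interpolates, and let $p_n$ be the posterior probability that $\bm f\in\CC$ after $n$ observations. The theorem says that $p_n\to\ind{\bm f\in\CC}$ almost surely. It is what entitles an analyst to read $p_n$ as evidence for or against convexity.

We know of two earlier routes to this result. The first is specific to the model. \citet{JHH14} sketch a proof for known variance, and \citet{JH17} treat both known and unknown variance in an online supplement. As their main text describes it, the argument separates three cases: $\bm f$ is strictly convex, $\bm f$ is not convex, or $\bm f$ lies on the boundary of $\CC$, which has prior probability zero. We have not seen the supplement and rely on that description.

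The second route is the general consistency theorem of \citet{Doob49}; see \citet[Theorem~2.2]{Miller18} for a full account. Specialized to this model, it is the simplest earlier proof we know. The strong law of large numbers shows that $\bm f$ is almost surely a measurable function of the infinite data sequence. The zero-one law of \citet{Levy37}, a case of martingale convergence, then says that the conditional probabilities of any event determined by that sequence tend to its indicator. This is quick to state because the convergence itself is quoted. Written out, it has three parts:
\begin{enumerate}
\item[(a)] a law of large numbers, to recover $\bm f$ from the infinite sequence;
\item[(b)] a monotone class argument, to pass from events that depend on the whole sequence to events that depend on finitely many terms;
\item[(c)] a maximal or upcrossing inequality, to control the conditional probabilities over time.
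\end{enumerate}

Our proof removes (a) and (b). We compare $p_n$ directly with a guess made at a fixed time $k$, namely whether the average of the first $k$ observations lies in $\CC$. The guess is wrong only if a short line segment contains an endpoint of an interval, and this is unlikely because the normal density is bounded. What remains of (c) is a one-line estimate, which we prove where it is used. Unlike Doob's argument, ours exploits the convexity of $\CC$ and the form of the prior. In return it gives a rate. It also shows that the Monte Carlo estimator of $p_n$ is consistent even when the number of posterior draws stays fixed.

The individual devices are not new. Comparing conditional probabilities with a finite-time approximation of the event is a classical way to prove L\'evy's law, and the first-crossing estimate is the argument behind the inequality of \citet{Ville39}. The use of tests to prove posterior consistency is associated with \citet{Schwartz65}. \citet[Section~3]{Kane09} bounds a Gaussian crossing probability for polynomial threshold functions by restricting to a line, counting sign changes and bounding a density, and Lemma~\ref{lem:line} follows that pattern. Much finer results on the Gaussian boundary measure of convex sets go back to \citet{Ball93}. \citet[Section~7.3]{JH17} themselves intersect $\CC$ with lines, for the purpose of variance reduction. Our contribution is to combine these devices into a direct proof with the bound \eqref{eq:main}. No result from these works is assumed in the proof.

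\paragraph{Notation:} Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\ind{B}$ is the indicator of an event $B$. For a positive definite matrix $\Lambda$, we write $\Lambda^{-1/2}$ for the inverse of its symmetric square root.

\section{Problem Statement and Assumptions}\label{sec:model}

Fix design points $\bm x_1,\dots,\bm x_r\in\R^d$.

\begin{definition}
The set $\CC$ of \emph{convex vectors} consists of all $(g(\bm x_1),\dots,g(\bm x_r))$ with $g:\R^d\to\R$ convex.
\end{definition}

The observations are $\bm Y_j=\bm f+\bm\xi_j$ for $j\ge1$. Given the positive definite noise covariance $\Gamma$, the vectors $\bm f,\bm\xi_1,\bm\xi_2,\dots$ are independent, with
\[
\bm f\sim N(\bm\mu_0,\Lambda),\qquad \bm\xi_j\sim N(\bm 0,\Gamma).
\]
This describes both models of \citet[Section~4]{JH17}.
\begin{itemize}
\item \emph{Known variance.} The matrices $\Gamma$ and $\Lambda=\Lambda_0$ are fixed and positive definite.
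\item \emph{Unknown variance.} The matrix $\Gamma$ has an inverse-Wishart distribution, and $\Lambda=\Gamma/\kappa_0$ for a constant $\kappa_0>0$.
\end{itemize}
In the second model the hyperparameters come from updating the improper Jeffreys prior with an initial sample of size $\kappa_0$, by default $r+1$. As in equation~(2) of that paper, probabilities are conditional on the initial sample, so the prior is proper and its hyperparameters are constants.

The choice of model affects our argument only through
\[
\rho=\operatorname{tr}(\Lambda^{-1}\Gamma).
\]
This is a finite constant in both cases. It equals $\operatorname{tr}(\Lambda_0^{-1}\Gamma)$ in the first and $r\kappa_0$ in the second.

Let $\A_n=\sigma(\bm Y_1,\dots,\bm Y_n)$ and $p_n=P(\bm f\in\CC\mid\A_n)$. As in the original theorem, $P$ is the joint distribution of the parameters and the data. We take one observation per iteration, since sampling in batches only selects a subsequence of $(p_n)$.

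\section{Convexity}

The set $\CC$ is convex, because a convex combination of convex functions is convex. It is also a Borel set, so $p_n$ is well defined. Indeed, $\bm g\in\CC$ exactly when there are $\bm a_1,\dots,\bm a_r\in\R^d$ with $g_j\ge g_i+\bm a_i^T(\bm x_j-\bm x_i)$ for all $i,j$: take subgradients in one direction, and the maximum of the $r$ affine functions in the other. Thus $\CC$ is a projection of a closed set, and hence a countable union of compact sets.

We need nothing more about $\CC$. The following lemma says that a small shift rarely carries a Gaussian vector into or out of a convex set.

\begin{lemma}\label{lem:line}
Let $\bm Z$ be standard normal in $\R^r$, let $K\subseteq\R^r$ be a convex Borel set, and let $\bm v\in\R^r$. The probability that exactly one of $\bm Z$ and $\bm Z+\bm v$ lies in $K$ is at most $\|\bm v\|$.
\end{lemma}

\begin{proof}
Rotate so that $\bm v=(h,0,\dots,0)$ with $h=\|\bm v\|$, and condition on $Z_2,\dots,Z_r$. The set $\{t:(t,Z_2,\dots,Z_r)\in K\}$ is an interval, possibly empty or unbounded. If it contains exactly one of $Z_1$ and $Z_1+h$, then $Z_1\in[b-h,b]$ for one of its at most two finite endpoints $b$. The density of $Z_1$ is at most $1/\sqrt{2\pi}<1/2$, so each endpoint contributes probability at most $h/2$.
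\end{proof}

\section{Asymptotic Validity}

We now prove Theorem~1 of \citet{JH17}, together with a finite-sample bound.

\begin{theorem}\label{thm:main}
With known or unknown sampling variance, for every $k\ge1$ and $0<\epsilon<1$,
\begin{equation}\label{eq:main}
P\Big(\sup_{n\ge k}\big|p_n-\ind{\bm f\in\CC}\big|>\epsilon\Big)\le\frac1\epsilon\sqrt{\frac\rho k}.
\end{equation}
In particular, $p_n-\ind{\bm f\in\CC}\to0$ almost surely.
\end{theorem}

\begin{proof}
Let $\bar{\bm Y}_k=(\bm Y_1+\dots+\bm Y_k)/k$. Denote the true answer, the guess, and the event that the guess is wrong by
\[
I=\ind{\bm f\in\CC},\qquad G=\ind{\bar{\bm Y}_k\in\CC},\qquad W=\{G\ne I\}.
\]

\emph{The guess is rarely wrong.} Put $\bm Z=\Lambda^{-1/2}(\bm f-\bm\mu_0)$ and $\bm V=\Lambda^{-1/2}(\bar{\bm Y}_k-\bm f)$. Given $\Gamma$, these vectors are independent, $\bm Z$ is standard normal, and $\bm V$ is centered with covariance $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}/k$, whose trace is $\rho/k$. The event $W$ says that exactly one of $\bm Z$ and $\bm Z+\bm V$ lies in $\Lambda^{-1/2}(\CC-\bm\mu_0)$. Applying Lemma~\ref{lem:line} conditionally on $(\Gamma,\bm V)$ gives
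\begin{equation}\label{eq:guess}
P(W)\le E\|\bm V\|\le\big(E\|\bm V\|^2\big)^{1/2}=\sqrt{\rho/k}.
\end{equation}

\emph{The posterior rarely leaves the guess.} For $n\ge k$ the guess is $\A_n$-measurable, so
\begin{equation}\label{eq:identity}
P(W\mid\A_n)=G(1-p_n)+(1-G)p_n=|p_n-G|.
\end{equation}
Let $T$ be the first $n\ge k$ with $|p_n-G|>\epsilon$, or $\infty$ if there is none. Since $\{T=n\}\in\A_n$, identity \eqref{eq:identity} gives
\[
P(W,\,T=n)=E\big(|p_n-G|\,\ind{T=n}\big)\ge\epsilon\,P(T=n).
\]
If $T=\infty$ and the guess is right, then $|p_n-I|\le\epsilon$ for all $n\ge k$. The probability in \eqref{eq:main} is therefore at most
\[
\sum_{n\ge k}P(T=n)+P(W,\,T=\infty)\le\frac{P(W)}{\epsilon},
\]
and \eqref{eq:main} follows from \eqref{eq:guess}. As $k$ is arbitrary, $P(\limsup_n|p_n-I|>\epsilon)=0$. Taking $\epsilon=1/2,1/3,\dots$ proves almost sure convergence.
\end{proof}

Conditioning on the initial sample in the unknown variance model loses nothing. For every initial sample with nonsingular sample covariance, the prior has a positive density, so convergence holds almost surely for Lebesgue-almost every value $(\bm g,\Gamma)$ of the parameters. By Fubini's theorem, for almost every $(\bm g,\Gamma)$ it also holds almost surely when the initial sample is itself drawn from $N(\bm g,\Gamma)$.

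In practice $p_n$ is estimated by the fraction of $m$ posterior draws that fall in $\CC$. Corollary~1 of \citet{JH17} states that this fraction converges in probability to $\ind{\bm f\in\CC}$ when both $n$ and $m$ tend to infinity. Comparing the estimator with the same guess shows that $m$ need not grow.

\begin{corollary}\label{cor:mc}
Let $\hat p_n$ take values in $[0,1]$ and satisfy $E(\hat p_n\mid\A_n)=p_n$. Then
\[
E\big|\hat p_n-\ind{\bm f\in\CC}\big|\le2\sqrt{\rho/n}.
\]
In particular, the $m$-draw estimator converges in probability to $\ind{\bm f\in\CC}$ for every choice of $m=m(n)\ge1$.
\end{corollary}

\begin{proof}
Define $I$, $G$ and $W$ as above, with $k=n$. We have $|\hat p_n-G|=G(1-\hat p_n)+(1-G)\hat p_n$, whose conditional expectation given $\A_n$ is $P(W\mid\A_n)$ by \eqref{eq:identity}. Hence $E|\hat p_n-I|\le E|\hat p_n-G|+E|G-I|=2P(W)$. Now apply \eqref{eq:guess}.
\end{proof}

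\section{An Example with Three Design Points}

A small example shows that the order of these bounds in the number of observations cannot be improved. Take $d=1$ and the design points $-1,0,1$. Then $\CC=\{\bm g:\bm c^T\bm g\ge0\}$, where $\bm c=(1,-2,1)^T/\sqrt6$. Let $\bm\mu_0=\bm 0$, and let $\Lambda_0$ and the known covariance $\Gamma$ both be the identity.

The variables $U_1=\bm c^T\bm f$ and $U_2=\sqrt k\,\bm c^T(\bar{\bm Y}_k-\bm f)$ are independent standard normals. Up to a null set, $W$ is the event that $U_1$ and $U_1+U_2/\sqrt k$ have opposite signs. In the plane of $(U_1,U_2)$ this is a pair of opposite wedges, each of angle $\arctan(k^{-1/2})$.

The posterior distribution of $U_1$ given $\A_k$ is normal with mean $k\,\bm c^T\bar{\bm Y}_k/(k+1)$. Thus $p_k\ge1/2$ exactly when $G=1$, and so $|p_k-I|\ge1/2$ on $W$. By rotational symmetry,
\[
P\big(|p_k-I|\ge\tfrac12\big)\ge P(W)=\frac{\arctan(k^{-1/2})}{\pi}\sim\frac1{\pi\sqrt k}.
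\]
This matches the order of \eqref{eq:main} for each fixed $\epsilon<1/2$, and that of Corollary~\ref{cor:mc} with $\hat p_n=p_n$.

\section{Conclusion}

The consistency of the posterior probability of convexity follows from two observations. The sample mean rarely falls on the wrong side of the boundary of a convex set, and the posterior probability rarely moves far from a guess that is usually right. Each takes a few lines, and neither depends on whether the sampling variance is known.

Like the original theorem, the bound \eqref{eq:main} is a statement under the prior. It gives no guarantee at a specified vector, such as the values of a linear function on the boundary of $\CC$. We have also made no attempt to optimize its dependence on the number of design points, for which the sharper Gaussian estimates of \citet{Ball93} are a natural starting point.

\end{document}
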